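\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent=25pt\relax}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large A Short Proof of the Limit Law for Scaled Eigenvalues of
Products of Spherical Ensembles}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Multiply $m$ independent $n\times n$ matrices from the complex spherical ensemble,
and replace the modulus of each eigenvalue of the product by its $m$th root.
Chang and Qi (2017) proved that the empirical distribution of the resulting points
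converges almost surely, to the same limit for every sequence $m=m_n$.
We give a short proof that starts from the joint density of the eigenvalues and
uses only a geometric series and a Chernoff bound. It also gives an explicit error
estimate on sectors centered at the origin, valid for all $m$ and $n$.
}

\section{Introduction}\label{intro}

Products of independent random matrices are studied in two classical regimes:
the number of factors grows while the dimension is fixed, or the dimension grows
while the number of factors is fixed. For a few ensembles the eigenvalues of the
product have an explicit joint density, and then both parameters can be allowed
to vary. Limits of empirical spectral distributions in this setting were found by
Jiang and Qi (2019) for Ginibre and truncated unitary factors, and by
Qi and Zhao (2021) for rectangular Gaussian factors.

This note concerns the spherical ensemble, the law of $\mathbf{A}^{-1}\mathbf{B}$
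for independent $n\times n$ matrices $\mathbf{A}$ and $\mathbf{B}$ with i.i.d.\
standard complex Gaussian entries. Take independent matrices
$\bX_1,\dots,\bX_m$ with this law, and list the eigenvalues of
$\bX_1\cdots\bX_m$ in uniformly random order as $\bz_1,\dots,\bz_n$.
They have a joint density proportional to
\begin{equation}\label{joint}
\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^n w(z_j),
\end{equation}
where $w$ is the rotation-invariant weight determined by
\begin{equation}\label{weight}
\int_{\C}g(z)w(z)\,dz
=\int_{\C^m}g(u_1\cdots u_m)\prod_{\ell=1}^m\frac{du_\ell}{(1+|u_\ell|^2)^{n+1}}
\end{equation}
for all Borel functions $g\ge0$. Here $dz$ and $du_\ell$ denote Lebesgue measure on
$\C$. This formula is due to Krishnapur (2009) for $m=1$ and to
Adhikari {\it et al.} (2016) in general; see Theorem 1 and Remark 4(i) in the arXiv
version of the latter paper. It is the only result on random matrices that we use.

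For fixed $m$, the limiting spectral distribution of the product was obtained by
G\"otze, K\"osters and Tikhomirov (2015) and by Zeng (2016), following
Bordenave (2011) for $m=1$. Chang and Qi (2017) showed that, once the moduli are
rescaled, a single limit holds for every sequence $m=m_n$. Other products
involving inverse matrices are the subject of Chang, Jiang and Qi (2025). We have
not consulted the text of that paper, and our comparison below is with the 2017 proof.

The proof of Chang and Qi also starts from \eqref{joint}. It first passes from the
eigenvalues to independent radii by a theorem of Jiang and Qi (2019), which rests on
a fourth moment inequality for determinantal point processes. From Zeng (2016) it
then takes a representation of each squared radius as a product of $m$ independent
variables, moment and logarithmic estimates for these variables, and a stochastic
ordering of the radii. A law of large numbers for the logarithms of the factors
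completes the argument.

We show that these steps can be bypassed. The observation is that consecutive
orthonormal functions for $w$ have an explicit ratio, in which $w$ cancels.
Integrating this ratio over a disk, and over its complement, shows that the masses
which the functions give to the disk approach $0$ geometrically on one side of a
critical index and approach $1$ geometrically on the other. The limit law is read
off from the position of that index. Increasing $m$ only speeds up the decay,
which explains why no condition on $m_n$ is needed. A standard Chernoff bound,
proved below in a few lines, gives almost sure convergence.

\section{Main Result}\label{main}

The eigenvalues are almost surely nonzero. Taking arguments in $[0,2\pi)$, put
\[
\mu_{n,m}=\frac1n\sum_{j=1}^n\delta_{(\arg\bz_j,\;|\bz_j|^{1/m})}.
\]
Let $\mu$ be the probability measure on $[0,2\pi)\times(0,\infty)$ with density
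\[
f(\theta,r)=\frac1\pi\,\frac{r}{(1+r^2)^2}.
\]

\begin{theorem}[Chang and Qi, 2017]\label{thm}
For every sequence $\{m_n\}$ of positive integers, $\mu_{n,m_n}$ almost surely
converges weakly to $\mu$ as $n\to\infty$.
\end{theorem}

\noindent{\bf Remark 1.} We prove the following stronger statement. For all
$m,n\ge1$, all $0<\varepsilon\le1$, and every rectangle $D=[0,\alpha]\times(0,r]$
with $0<\alpha\le2\pi$ and $r>0$,
\begin{equation}\label{rate}
P\left(|\mu_{n,m}(D)-\mu(D)|\ge\varepsilon+\frac{2}{\sqrt{mn}}+\frac1n\right)
\le 2e^{-n\varepsilon^2/4}.
\end{equation}
In particular, the theorem holds however the matrices for different $n$ are coupled.

\vspace{8pt}

\noindent{\bf Remark 2.} Several ingredients come from earlier work. The densities
$|\phi_k|^2$ below describe the independent radii of Kostlan (1992) and
Hough {\it et al.} (2006), although we do not use that independence. The idea of
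cutting a sum at the indices $n(x\pm\delta)$ is taken from Chang and Qi (2017).
The inequalities \eqref{step} may be viewed as a quantitative substitute for the
stochastic ordering of Zeng (2016), strong enough that no limit theorem for the
radii is required. Lemma~\ref{lem2} is known. It follows from the description of
determinantal counts as sums of independent Bernoulli variables in
Hough {\it et al.} (2006); see Breuer and Duits (2014) for general linear statistics.

\vspace{8pt}

\noindent{\bf Remark 3.} The closest precedent we know for \eqref{rate} is due to
Jalowy (2021). For products of Ginibre matrices he obtained the rate $(mn)^{-1/2}$
for the mean distribution on centered disks by a saddle point analysis, and
combined it with Bernstein's inequality. There $m$ is fixed, with a remark that
the method allows at most $m=o(n)$.

\section{Proof}\label{proof}

Fix $m,n\ge1$. By \eqref{weight} and the beta integral,
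\[
h_k:=\int_\C|z|^{2k}w(z)\,dz
=\left(\pi\int_0^\infty\frac{s^k\,ds}{(1+s)^{n+1}}\right)^{m}
=\left(\frac{\pi\,k!\,(n-1-k)!}{n!}\right)^{m}
\]
for $0\le k\le n-1$. Since $w$ is rotation invariant, the functions
$\phi_k(z)=z^k\sqrt{w(z)/h_k}$, $0\le k\le n-1$, are orthonormal in $L^2(\C)$.
They satisfy
\begin{equation}\label{ratio}
|\phi_k(z)|^2=\left(\frac{n-k}{k}\,|z|^{2/m}\right)^{m}|\phi_{k-1}(z)|^2,
\qquad 1\le k\le n-1.
\end{equation}

\begin{lemma}\label{lem1}
Let $r>0$, $x=r^2/(1+r^2)$ and $p_k=\int_{|z|\le r^m}|\phi_k(z)|^2\,dz$. Then
\[
\left|\frac1n\sum_{k=0}^{n-1}p_k-x\right|\le\frac{2}{\sqrt{mn}}+\frac1n .
\]
\end{lemma}

\begin{proof}
For $1\le k\le n-1$ put
\[
\lambda_k=\frac{n-k}{k}\,r^2=\frac{x}{k/n}\cdot\frac{1-k/n}{1-x}.
\]
Integrating \eqref{ratio} over $|z|\le r^m$ and over $|z|>r^m$ gives
\begin{equation}\label{step}
p_k\le\lambda_k^{m}\,p_{k-1},\qquad 1-p_{k-1}\le\lambda_k^{-m}\,(1-p_k).
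\end{equation}
Let $\delta>0$ and $\rho=(1+\delta)^{-m}$, so that
\[
\rho+\rho^2+\cdots=\frac{1}{(1+\delta)^m-1}\le\frac1{m\delta}.
\]

If $k\ge n(x+\delta)$, then $\lambda_k\le x/(x+\delta)\le1/(1+\delta)$, and so
$p_k\le\rho\,p_{k-1}$. The terms $p_k$ with such $k$ are therefore bounded in turn
by $\rho,\rho^2,\dots$. There are at most $n(x+\delta)+1$ other terms, each at most
$1$. Hence
\[
\sum_{k=0}^{n-1}p_k\le n(x+\delta)+1+\frac1{m\delta}.
\]
If $k\le n(x-\delta)$, then $\lambda_k\ge(1-x+\delta)/(1-x)\ge1+\delta$, and so
$1-p_{k-1}\le\rho\,(1-p_k)$. The same count, with $k$ now running downward, gives
\[
\sum_{k=1}^{n}(1-p_{k-1})\le n(1-x+\delta)+1+\frac1{m\delta}.
\]
Together these bounds say that $|\sum_kp_k-nx|\le n\delta+1+1/(m\delta)$.
Take $\delta=(mn)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem2}
Let $N$ be the number of eigenvalues in a Borel set $S\subset\C$, and let
$q=\frac1n\sum_{k=0}^{n-1}\int_S|\phi_k(z)|^2\,dz$. Then, for $0<\varepsilon\le1$,
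\[
P\big(|N/n-q|\ge\varepsilon\big)\le2e^{-n\varepsilon^2/4}.
\]
\end{lemma}

\begin{proof}
By \eqref{joint} and Vandermonde's formula, the joint density is
$c\,|\det(\phi_k(z_j))|^2$ for a constant $c$. For real $t$, let $M$ be the
$n\times n$ matrix with entries
\[
M_{kl}=\int_\C e^{t\mathbf{1}_S(z)}\,\phi_k(z)\overline{\phi_l(z)}\,dz,
\qquad 0\le k,l\le n-1.
\]
Expand the determinant and its conjugate over permutations $\sigma,\tau$ of
$\{0,\dots,n-1\}$ and integrate each variable. This gives Andr\'eief's identity
\[
\E e^{tN}=c\sum_{\sigma,\tau}\sgn(\sigma)\sgn(\tau)
\prod_{k=0}^{n-1}M_{\sigma(k)\tau(k)}=c\,n!\det M .
\]
At $t=0$ the matrix $M$ is the identity, so $c\,n!=1$. As $M$ is a Gram matrix,
each of its eigenvalues $y$ satisfies $0\le y\le e^{y-1}$. Thus
\[
\E e^{tN}=\det M\le e^{\tr M-n}=e^{nq(e^t-1)}.
\]
For $|t|\le1$ we have $e^t-1\le t+t^2$. Since $0\le q\le1$, it follows that
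$\E e^{t(N-nq)}\le e^{nt^2}$. Apply Markov's inequality with $t=\pm\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $D=[0,\alpha]\times(0,r]$ with $0<\alpha\le2\pi$ and $r>0$. In
Lemma~\ref{lem2} take the sector $S=\{z:\ 0<|z|\le r^m,\ \arg z\le\alpha\}$.
Each $|\phi_k|^2$ is rotation invariant, so in the notation of the two lemmas
\[
\mu_{n,m}(D)=\frac Nn,\qquad
q=\frac{\alpha}{2\pi}\cdot\frac1n\sum_{k=0}^{n-1}p_k,\qquad
\mu(D)=\frac{\alpha}{2\pi}\,x .
\]
The lemmas now give \eqref{rate}.

Set $m=m_n$. The right side of \eqref{rate} is summable in $n$ for every
$\varepsilon\in(0,1]$, and $2/\sqrt{m_nn}+1/n\to0$. By the Borel--Cantelli lemma,
almost surely $\mu_{n,m_n}(D)\to\mu(D)$ for all of the countably many rectangles
$D$ with $\alpha/\pi$ and $r$ rational. Distribution functions are monotone and
that of $\mu$ is continuous, so on this event the distribution function of
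$\mu_{n,m_n}$ converges everywhere to that of $\mu$. This is the asserted weak
convergence.
\end{proof}

\section*{References}

{\small

\refitem Adhikari, K., Reddy, N. K., Reddy, T. R. and Saha, K. (2016).
Determinantal point processes in the plane from products of random matrices.
{\it Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 52}, 16--46. arXiv:1308.6817.

\refitem Bordenave, C. (2011). On the spectrum of sum and product of non-Hermitian
random matrices. {\it Electron. Commun. Probab.} {\bf 16}, 104--113.

\refitem Breuer, J. and Duits, M. (2014). The Nevai condition and a local law of
large numbers for orthogonal polynomial ensembles. {\it Adv. Math.} {\bf 265},
441--484.

\refitem Chang, S., Jiang, T. and Qi, Y. (2025). Eigenvalues of product of Ginibre
ensembles and their inverses and that of truncated Haar unitary matrices and their
inverses. {\it J. Math. Phys.} {\bf 66}.

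\refitem Chang, S. and Qi, Y. (2017). Empirical distribution of scaled eigenvalues
for product of matrices from the spherical ensemble. {\it Statist. Probab. Lett.}
{\bf 128}, 8--13. arXiv:1701.06926.

\refitem G\"otze, F., K\"osters, H. and Tikhomirov, A. (2015). Asymptotic spectra of
matrix-valued functions of independent random matrices and free probability.
{\it Random Matrices Theory Appl.} {\bf 4}, 1550005. arXiv:1408.1732.

\refitem Hough, J. B., Krishnapur, M., Peres, Y. and Vir\'ag, B. (2006).
Determinantal processes and independence. {\it Probab. Surv.} {\bf 3}, 206--229.

\refitem Jalowy, J. (2021). Rate of convergence for products of independent
non-Hermitian random matrices. {\it Electron. J. Probab.} {\bf 26}.
arXiv:1912.09300.

\refitem Jiang, T. and Qi, Y. (2019). Empirical distributions of eigenvalues of
product ensembles. {\it J. Theoret. Probab.} {\bf 32}, 353--394. arXiv:1508.03111.

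\refitem Kostlan, E. (1992). On the spectra of Gaussian matrices.
{\it Linear Algebra Appl.} {\bf 162--164}, 385--388.

\refitem Krishnapur, M. (2009). From random matrices to random analytic functions.
{\it Ann. Probab.} {\bf 37}, 314--346.

\refitem Qi, Y. and Zhao, H. (2021). Limiting empirical spectral distribution for
products of rectangular matrices. arXiv:2104.03244.

\refitem Zeng, X. (2016). Eigenvalues distribution for products of independent
spherical ensembles. {\it J. Phys. A} {\bf 49}, 235201.
\par}

\end{document}
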